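# Data recovery from grossly corrupted Fourier observations below the quadratic barrier via windowed ℓ1 minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study the recovery of a $k$-sparse vector of length $n$ from $m$ random Fourier measurements when a randomly located fraction $\rho<1/2$ of them is replaced by arbitrary values. Nothing is assumed about the support or the signs of the signal. The known efficient and stable methods need about $k^2\ln n$ measurements in this model. We show that quasi-polynomial time is enough to go below this barrier. For the discrete Fourier transform of any length, $m\approx k^{2-c/\ln\ln k}\ln n$ measurements suffice in time $n^{O(\ln k)}$. For the Walsh–Hadamard transform, $m\approx k^{1.96}\ln k\ln n$ suffice in the same time. Recovery is stable and uniform over all signals and all corruption values. The decoder fits the data in $\ell_1$ on many windows simultaneously. Its analysis rests on an inverse theorem for the uncertainty principle, valid in every finite abelian group.**

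# 1. Introduction

A vector $x^{(0)}\in\mathbb C^n$ with $k$ non-zero entries can be reconstructed from about $k\ln n$ random Fourier coefficients [2]. Instruments that measure in the frequency domain also produce some samples that are simply wrong. This leads to the model

$$b=\tilde Ax^{(0)}+f^{(0)},\tag{1.1}$$

where $\tilde A$ is an $m\times n$ partial Fourier matrix with unit columns, and $f^{(0)}$ alters a constant fraction of the entries by arbitrary amounts. The usual decoder is

$$\min_{x,f}\ \|x\|_1+\|f\|_1\quad\text{s.t.}\quad\lambda\tilde Ax+f=b.\tag{1.2}$$

*Existing works on compressed sensing with corruption.* When the corrupted locations are arbitrary, the guarantees allow a corrupted fraction of only about $1/k$ [3–5]. When they are random, near-linear sample sizes are possible, provided that the signs of the signal are random as well [6–9].

Su [1] asked for a guarantee in which only the locations are random, and stated that (1.2) gives one with $m\approx k\ln n$ for prime $n$. However, the constant $c$ in theorem 2.1 of [1] comes from Tao's qualitative uncertainty principle [10], and it is not bounded below uniformly in $n$. With the weights used there, (1.2) in fact needs $m\gtrsim k^2$, as we check in section 4.1.

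The best guarantee we know in Su's model is due to Chen and De [11], who use $\tilde O(k^2\ln n)$ samples in polynomial time. Even when all $n$ measurements are available, this limits the sparsity to about $\sqrt n$.

*Our contributions.* We give a stable decoder for Su's model that runs in time $n^{O(\ln k)}$. Up to logarithms, it saves a factor $k^{c/\ln\ln k}$ in the number of measurements for every Fourier transform, and a factor $k^{1/25}$ for the Walsh–Hadamard transform. The length $n$ need not be prime.

The main ingredient is a structural result. The errors that ordinary $\ell_1$ regression cannot see are near-extremizers of the uncertainty principle. We prove that the modulus of every such function correlates with a set described by a few characters.

*Organization of the paper.* Section 2 states the results. Section 3 reduces the recovery guarantee to the inverse theorem. Section 4 gives two examples, and section 5 lists what remains open. The supporting lemmas are in appendix A.1–A.4, and the proofs are completed in A.5.

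# 2. Main result

## 2.1 Notations and problem statement

*Notations.* $G$ is a finite abelian group of order $n\ge2$, with character group $\hat G$. Signals are indexed by $\hat G$, and

$$Fx(t)=\sum_{\xi\in\hat G}x(\xi)\,\xi(t),\qquad t\in G.$$

The case $G=\mathbb Z_n$ is the discrete Fourier transform, and $G=\mathbb Z_2^D$ is the Walsh–Hadamard transform. The norms $\|\cdot\|_p$ use counting measure. For $B\subseteq G$ and $g:G\to\mathbb C$ we write

$$\mu(B)=\frac{|B|}n,\qquad\|g\|_B=\frac1n\sum_{t\in B}|g(t)|.$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

***Definition 2.1*** *(sampling model) The set $\Lambda$ is uniform among the $m$-element subsets of $G$. The set $s_f$ is uniform among the $\rho m$-element subsets of $\Lambda$, where $0\le\rho<1/2$. We put $\gamma=1-2\rho$.*

After rescaling (1.1) by $\sqrt m$ and allowing dense noise, the data are

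$$b(t)=Fx^{(0)}(t)+f^{(0)}(t)+v(t),\qquad t\in\Lambda.\tag{2.1.1}$$

Here $\|x^{(0)}\|_0\le k$, $\operatorname{supp}f^{(0)}\subseteq s_f$ and $\|v\|_\infty\le\eta$. All three vectors may be chosen after $\Lambda$ and $s_f$ are drawn. The decoder does not know $s_f$.

***Definition 2.2*** *(windows) For an integer $r\ge1$ and $0<\alpha\le1$, let $\mathcal B(r,\alpha)$ consist of all sets*

$$\Big\{t\in G:\ \frac1r\sum_{i=1}^r\operatorname{Re}\xi_i(t-t_0)\ge\alpha\Big\},\qquad t_0\in G,\quad\xi_1,\dots,\xi_r\in\hat G.$$

This family has at most $n^{r+1}$ members. They are all non-empty, and $G$ is one of them. In $\mathbb Z_2^D$, the family $\mathcal B(r,1)$ consists of the cosets of codimension at most $r$.

Given a family $\mathcal B$ of windows, put

$$L=\ln(n|\mathcal B|),\qquad\mathcal B_+=\{B\in\mathcal B:\ m\mu(B)\ge L\},\qquad\ell_B(x)=\frac1m\sum_{t\in\Lambda\cap B}|b(t)-Fx(t)|.$$

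The decoder starts from $x_0=0$ and any bound $\theta_0\ge\|x^{(0)}\|_2$ with $\theta_0>0$. In round $j=0,1,\dots$ it sets

$$\theta_j=2^{-j}\theta_0,\qquad K_j=\{x:\ \|x-x_j\|_1\le\sqrt{2k}\,\theta_j\},$$

and solves the convex program

$$\operatorname*{minimize}_{x\in K_j}\ \max_{B\in\mathcal B_+}\ \frac{\ell_B(x)-\min_{x'\in K_j}\ell_B(x')}{\sqrt{\mu(B)}}.\tag{2.1.2}$$

The next iterate $x_{j+1}$ keeps the $k$ largest entries of the solution.

A round consists of $|\mathcal B_+|+1$ second-order cone programs, and additive accuracy $\theta_j/n$ in (2.1.2) is enough. For $\mathcal B=\mathcal B(r,\alpha)$, a round therefore takes time $n^{O(r)}$, up to a polynomial in the bit length of the data.

## 2.2 Recovery guarantee

***Theorem 2.1*** *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, and suppose that one of the following holds:*

*(a) $G$ is any finite abelian group, $0<\varepsilon\le c$ and $\delta=2^{-c/\varepsilon}$;*

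*(b) $G=\mathbb Z_2^D$, $\varepsilon=1/25$ and $\delta=0$.*

*Then there are $r\le Ck^\delta\ln k$ and $\alpha$, depending only on $k$ and $\varepsilon$, such that if*

$$m\ge C\gamma^{-2}k^{2-\varepsilon}\ln k\ln n,\tag{2.2.1}$$

*the following holds with probability at least $1-1/n$. For all $x^{(0)},f^{(0)},v$ as in (2.1.1), the decoder with $\mathcal B=\mathcal B(r,\alpha)$ satisfies*

$$\|x_j-x^{(0)}\|_2\le2^{-j}\theta_0\quad\text{for every }j\text{ with }2^{-j}\theta_0\ge C\gamma^{-1}\sqrt k\,\eta.\tag{2.2.2}$$

For fixed $\rho<1/2$, theorem 2.1 has the following consequences.

- For $k\ge8$, take $\varepsilon=c/\log_2\ln k$ in (a). Then $k^\delta=e$, so a round takes time $n^{O(\ln k)}$ for every Fourier transform.
- For fixed small $\varepsilon$, saving a factor $k^\varepsilon$ in the measurements costs time $\exp\big(O(k^{2^{-c/\varepsilon}}\ln k\ln n)\big)$.
- Suppose $m$ is proportional to $n$, as in [1], and $n$ is large. Then quasi-polynomial time reaches sparsity $n^{1/2+c/\ln\ln n}$ for the discrete Fourier transform, and $n^{0.51}$ for the Walsh–Hadamard transform.

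Parseval's identity and the bound $|Fu|\le\|u\|_1$ give the uncertainty principle

$$\|u\|_1\,\|Fu\|_G\ge\|u\|_2^2.\tag{2.2.3}$$

Our second theorem describes the vectors for which (2.2.3) is nearly an equality.

***Theorem 2.2*** *There is an absolute constant $C_1\ge1$ with the following property. Let $2\le R\le\sigma$, and let $u\ne0$ satisfy*

$$\|u\|_1^2\le\sigma\|u\|_2^2,\qquad\|u\|_1\|Fu\|_G\le\sqrt R\,\|u\|_2^2.\tag{2.2.4}$$

*(a) Let $J\ge1$ be an integer and $r=\lceil C_1R^{C_12^{-J}}\ln\sigma\rceil$. There is an $\alpha$, depending only on $R$ and $J$, such that some $B\in\mathcal B(r,\alpha)$ satisfies*

$$\|Fu\|_B^2\ge R^{-C_1J}\,\mu(B)\,\|u\|_2^2.$$

*(b) If $G=\mathbb Z_2^D$, then some coset $B$ satisfies*

$$\|Fu\|_B^2\ge(C_1R\ln^4R)^{-23}\,\mu(B)\,\|u\|_2^2.$$

For comparison, $\|Fu\|_B^2\le\mu(B)\|u\|_2^2$ always holds, with equality only when $|Fu|$ is a multiple of $1_B$.

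## 2.3 Existing works and our contribution

Li [7] and Nguyen and Tran [8] need only about $k\ln^2n$ measurements, but they assume random signs. Pope, Bracher and Studer [9] assume random phases on each unknown support. To our knowledge, no earlier stable decoder handles all $k$-sparse signals in quasi-polynomial time while improving on $k^2$ by more than logarithmic factors.

Quadratic barriers also occur in other sparse problems. In sparse PCA, the known algorithms pay time $\exp(\tilde O(k^\varepsilon))$ to save a factor $k^\varepsilon$, and this is conjectured to be optimal [12]. Theorem 2.1 shows that the price here is far smaller. Additive combinatorics was used to pass a different square-root bottleneck, that of explicit RIP matrices, in [13].

Several ideas in the proof are borrowed.

- The analysis of $\ell_1$ regression under random outliers follows [11]. Controlling the regret on many overlapping sets is the idea of multi-group learning [18].
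- Additive energy was linked to uncertainty principles in [19].
- Theorem 2.2(b) is deduced from the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [14]. Algorithmic versions such as [20] need access to the structured set, which is hidden in our problem.
- Lemma A.3.1 minimizes an entropy functional and conditions on sums, as in [14], and it uses a monotonicity from [17]. Sampling characters at random is Maurey's method, used in a similar way in [24].

For general groups, the structure theorems of Sanders [15] and Raghavan [16] lose factors $\exp(\ln^{O(1)}K)$ and $\exp(\ln^{1+o(1)}K)$, respectively, at doubling constant $K$. Appendix A.3 proves a less explicit conclusion, which suffices for decoding. Taking $2^J\approx\ln K$ there, the loss is only $K^{O(\ln\ln K)}$.

## 2.4 Stable recovery guarantee

When $\eta=0$, the iterates converge geometrically to $x^{(0)}$. When $\eta>0$, stopping at the last round allowed by (2.2.2) gives error $O(\gamma^{-1}\sqrt k\,\eta)$. If $x^{(0)}$ is only approximately sparse, apply the theorem to its $k$ largest entries and add the $\ell_1$ norm of the remaining entries to $\eta$.

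# 3. Proof road map of theorem 2.1

The statistical error of $\ell_1$ regression on a window $B$ is proportional to $\sqrt{\mu(B)}$. An error that is invisible on $G$ can therefore be visible on a small window where it is concentrated. The next definition measures this gain.

***Definition 3.1*** *A family $\mathcal B$ of non-empty subsets of $G$ is $(\sigma,R)$-detecting if, for every $u\neq0$ with $\|u\|_1^2\le\sigma\|u\|_2^2$, some $B\in\mathcal B$ satisfies*

$$\|Fu\|_B^2\ge\frac R\sigma\,\mu(B)\,\|u\|_2^2.\tag{3.1}$$

By (2.2.3), every family containing $G$ is $(\sigma,1)$-detecting. Since $\|Fu\|_B\le\mu(B)\sqrt\sigma\|u\|_2$, any window satisfying (3.1) has

$$\mu(B)\ge R/\sigma^2.\tag{3.2}$$

Put $\omega_t=1$ on $\Lambda\setminus s_f$, $\omega_t=-1$ on $s_f$, and $\omega_t=0$ outside $\Lambda$. The following lemma is proved in appendix A.1.

***Lemma 3.1*** *Fix a family $\mathcal B$. With probability at least $1-1/n$, all $B\in\mathcal B_+$ and all $u$ satisfy*

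$$|\Lambda\cap B|\le Cm\mu(B),\qquad\frac1m\sum_{t\in B}\omega_t|Fu(t)|\ge\gamma\|Fu\|_B-C\sqrt{\frac{L\mu(B)}m}\,\|u\|_1.\tag{3.3}$$

***Lemma 3.2*** *There is an absolute constant $C_2$ with the following property. Suppose $\mathcal B$ is $(128k,R)$-detecting with $R\ge1$, and*

$$m\ge C_2\gamma^{-2}k^2L/R.\tag{3.4}$$

*Then on the event (3.3), the conclusion (2.2.2) holds with constant $C_2$.*

Proof: We use induction on $j$, the case $j=0$ being given. Suppose $\|x_j-x^{(0)}\|_2\le\theta_j$ and $\theta_j\ge C_2\gamma^{-1}\sqrt k\,\eta$. The difference $x_j-x^{(0)}$ is $2k$-sparse, so $x^{(0)}\in K_j$.

Let $x\in K_j$ and $u=x-x^{(0)}$, so that $\|u\|_1\le2\sqrt{2k}\,\theta_j$. The quantity

$$|b(t)-Fx(t)|-|b(t)-Fx^{(0)}(t)|$$

is at least $|Fu(t)|-2\eta$ on $\Lambda\setminus s_f$, and at least $-|Fu(t)|$ on $s_f$. By (3.3) and $\mu(B)\le\sqrt{\mu(B)}$, every $B\in\mathcal B_+$ therefore satisfies

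$$\ell_B(x)-\ell_B(x^{(0)})\ge\gamma\|Fu\|_B-\Gamma\sqrt{\mu(B)},\qquad\Gamma=C\Big(\theta_j\sqrt{kL/m}+\eta\Big).\tag{3.5}$$

In particular, the objective of (2.1.2) is at most $\Gamma$ at $x^{(0)}$.

Now let $x$ be the computed solution. Its objective is at most $\Gamma+\theta_j/n\le2\Gamma$. Hence $\ell_B(x)\le\ell_B(x^{(0)})+2\Gamma\sqrt{\mu(B)}$, and (3.5) gives

$$\gamma\|Fu\|_B\le3\Gamma\sqrt{\mu(B)}\qquad\text{for all }B\in\mathcal B_+.\tag{3.6}$$

Suppose that $\|u\|_2\ge\theta_j/4$. Then $\|u\|_1^2\le128k\|u\|_2^2$, so some $B\in\mathcal B$ satisfies (3.1) with $\sigma=128k$. By (3.2) and (3.4), this window belongs to $\mathcal B_+$. Comparing (3.1) with (3.6) yields

$$\frac{\gamma\theta_j}4\sqrt{\frac R{128k}}\le3\Gamma\le3C\big(C_2^{-1/2}+C_2^{-1}\big)\,\gamma\theta_j\sqrt{\frac Rk}.$$

This is false when $C_2$ is large, so $\|u\|_2<\theta_j/4$.

Finally, $x_{j+1}$ is a best $k$-term approximation of $x$. Thus $\|x_{j+1}-x\|_2\le\|u\|_2$, and $\|x_{j+1}-x^{(0)}\|_2\le\theta_j/2$. ■

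The family $\{G\}$ gives the quadratic bound. To do better we need a small detecting family with large $R$. Theorem 2.2 supplies one, and it is proved in three steps:

1. Near-equality in (2.2.3) forces a level set of $|Fu|$ to have large additive energy (A.2).
2. In any group, such a set correlates with a window (A.3).
3. In $\mathbb Z_2^D$, it correlates with a coset, with polynomial loss (A.4).

# 4. Examples

The constants in theorem 2.1 are too large for numerical experiments to be informative. We give two elementary examples instead. Neither is used in the proofs.

## 4.1 A positive signal on an interval

Let $G=\mathbb Z_n$ and $k=2q-1\le n$. Put $x^{(0)}(\xi)=q^{-1}(1-|\xi|/q)$ for $|\xi|<q$, and zero elsewhere. Then $\|x^{(0)}\|_1=1$, while $Fx^{(0)}$ is a non-negative Fejér kernel with mean $1/q$. Hence $\mathbb E\|\tilde Ax^{(0)}\|_1=\sqrt m/q$.

In (1.2), the intended solution $(x^{(0)}/\lambda,f^{(0)})$ costs $1/\lambda+\|f^{(0)}\|_1$. The feasible point $(0,b)$ costs at most $\|\tilde Ax^{(0)}\|_1+\|f^{(0)}\|_1$. By Markov's inequality, (1.2) succeeds with probability at most $2\lambda\sqrt m/k$. Both weights proposed in [1] satisfy $\lambda\le1$, so they require $m\gtrsim k^2$, whether or not $n$ is prime.

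## 4.2 Subspace signals and the number of windows

A standard statistical-query computation, in the style of [23], indicates why $n^{\Theta(\ln k)}$ windows appear.

Let $G=\mathbb Z_2^D$, let $k$ be a power of two with $k^4\le n$, and let $0<\varepsilon<1$. For a subspace $V$ of index $k$, the function $1_V$ has a $k$-sparse spectrum. Let $P_V$ be the law of $(t,b)$, where $t$ is uniform and $b$ is the bit $1_V(t)$ flipped with probability $1/4$. Let $P_0$ be the corresponding law for the zero signal.

Say that a real statistic $\phi$ *sees* $V$ if

$$(\mathbb E_V\phi-\mathbb E_0\phi)^2>k^{\varepsilon-2}\operatorname{Var}_0\phi.$$

This means that its mean shifts by more than the standard error of $k^{2-\varepsilon}$ samples. Put $j=\lfloor\varepsilon\log_2k\rfloor$. We claim that the fraction $\pi$ of subspaces seen by any one statistic is at most $4kn^{-j/2}$.

Let $g(t)=\phi(t,1)-\phi(t,0)$. The shift equals $\frac12\int_Vg\,d\mu$, and $\operatorname{Var}_0\phi\ge\frac3{16}\int g^2d\mu$. Let $V,V'$ be independent and uniform among the seen subspaces. Averaging $\int_V|g|\,d\mu$ and applying Cauchy–Schwarz gives

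$$\mathbb E\,\mu(V\cap V')\ge\tfrac34k^{\varepsilon-2}.$$

On the other hand, $\mu(V\cap V')=|V^\perp\cap V'^\perp|/k^2$. For a fixed $V$, a union bound over independent $j$-tuples in $V^\perp$ shows that at most a fraction $(k^2/n)^j$ of all $V'$ have $\dim(V^\perp\cap V'^\perp)\ge j$. Therefore

$$\tfrac34k^{\varepsilon-2}\le\tfrac12k^{\varepsilon-2}+k^{-1}(k^2/n)^j/\pi,$$

which proves the claim.

So for fixed $\varepsilon$ and large $k$, seeing every $V$ takes $n^{\Omega(\varepsilon\ln k)}$ statistics. This is evidence about the running time, and not a lower bound for all algorithms.

# 5. Conclusion and future works

Arbitrary sparse signals can be recovered stably, in quasi-polynomial time, from substantially fewer than $k^2$ Fourier measurements with any fixed fraction $\rho<1/2$ of randomly located gross errors.

We do not reach the near-linear sample size sought in [1], and we do not know whether quasi-polynomial time allows it. For cyclic groups, our saving in quasi-polynomial time is $k^{c/\ln\ln k}$, which falls short of a fixed power of $k$. By lemma 3.2, a fixed power would follow from any $(128k,k^c)$-detecting family that can be listed in quasi-polynomial time.

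# Appendix A—supporting lemmas for theorem 2.1

Entropies use natural logarithms. The additive energy $E(T)$ is the number of $(t_1,t_2,t_3,t_4)\in T^4$ with $t_1+t_2=t_3+t_4$. It is at most $|T|^3$.

## A.1 Proof of lemma 3.1

We use the contraction principle [21, theorem 4.12] in the following form. For independent uniform signs $e_t$, a bounded set $\mathcal S$ of real vectors, and a convex increasing function $\Psi\ge0$,

$$\mathbb E\,\Psi\Big(\sup_{s\in\mathcal S}\Big|\sum_te_t|s_t|\Big|\Big)\le\mathbb E\,\Psi\Big(2\sup_{s\in\mathcal S}\Big|\sum_te_ts_t\Big|\Big).$$

First let the $\omega_t$ be independent, equal to $1$, $-1$, $0$ with probabilities $(1-\rho)m/n$, $\rho m/n$, $1-m/n$. Fix $B\in\mathcal B_+$ and set

$$\Xi=\sup_{\|u\|_1\le1}\Big|\sum_{t\in B}(\omega_t-\mathbb E\omega_t)\,|Fu(t)|\Big|.$$

Note that $\sum_{t\in B}\mathbb E\omega_t\,|Fu(t)|=m\gamma\|Fu\|_B$.

We bound $\mathbb Ee^{\zeta\Xi}$ for $0<\zeta\le1$. By Jensen's inequality, we may replace $\omega_t-\mathbb E\omega_t$ by the symmetric variable $\omega_t-\omega_t'$, where $\omega'$ is an independent copy.

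Next, $|z|=\frac\pi2\mathbb E_\vartheta|\operatorname{Re}(e^{i\vartheta}z)|$ for a uniform angle $\vartheta$, and the $\ell_1$ ball is invariant under $u\mapsto e^{i\vartheta}u$. So Jensen's inequality also lets us replace $|Fu|$ by $\frac\pi2|\operatorname{Re}Fu|$.

Apply the contraction principle conditionally on the numbers $|\omega_t-\omega_t'|$. This gives

$$\mathbb Ee^{\zeta\Xi}\le\mathbb E\exp\Big(\pi\zeta\max_\xi\Big|\sum_{t\in B}(\omega_t-\omega_t')\xi(t)\Big|\Big)\le4n\prod_{t\in B}\mathbb E\cosh\big(\sqrt2\pi\zeta(\omega_t-\omega_t')\big)\le4n\,e^{C\zeta^2m\mu(B)}.$$

The second step uses $|z|\le\sqrt2\max(\pm\operatorname{Re}z,\pm\operatorname{Im}z)$. The third uses $|\omega_t-\omega_t'|\le2$ and $\Pr(\omega_t\ne\omega_t')\le2m/n$.

Take $\zeta=\sqrt{L/(m\mu(B))}\le1$. For any $C'>0$ we obtain

$$\Pr\big(\Xi>C'\sqrt{Lm\mu(B)}\big)\le4n\,e^{(C-C')L}.$$

Similarly, $\mathbb Ee^{|\Lambda\cap B|}\le e^{2m\mu(B)}$. So for $C'\ge2$, the event $|\Lambda\cap B|>C'm\mu(B)$ has probability at most $e^{(2-C')L}$.

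Definition 2.1 is obtained by conditioning on the numbers of $1$'s and $-1$'s being equal to their means. This is a most likely outcome among at most $(n+1)^2$, so conditioning multiplies probabilities by at most $(n+1)^2$. Since $e^L=n|\mathcal B|$, a union bound over $\mathcal B_+$ with $C'$ large proves the lemma. ■

## A.2 Finding a level set with large energy

***Lemma A.2.1*** *Let $u$ satisfy (2.2.4) with $\|u\|_2=1$. Put $I=\lceil\log_2(16R^{3/2})\rceil$ and $R_1=256I^4R$. There is a non-empty $T\subseteq G$ such that $K=|T|^3/E(T)$ satisfies $K\le R_1$, such that $\mu(T)\ge1/(R_1\sigma)$, and such that every non-empty $B$ satisfies*

$$\frac{\|Fu\|_B^2}{\mu(B)}\ge\frac K{R_1}\cdot\frac{|T\cap B|^2}{|T||B|}.\tag{A.2.1}$$

Proof: For a function $g$ on $G$, let $\mathcal N(g)=\|F^{-1}g\|_4$. This is a norm, and

$$\mathcal N(g)^4=n^{-3}\sum_{t_1+t_2=t_3+t_4}g(t_1)g(t_2)\overline{g(t_3)g(t_4)}\le\|g\|_G^2\int|g|^2d\mu.$$

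Now take $g=Fu$, $a=\|u\|_1$ and $\beta=\|g\|_G$. Then $|g|\le a$ and $a\beta\le\sqrt R$. Hölder's inequality gives $1\le\|u\|_1^{2/3}\|u\|_4^{4/3}$, so $\mathcal N(g)\ge a^{-1/2}$.

Let $g_0$ be the part of $g$ where $|g|\le a2^{-I}$. Then

$$\mathcal N(g_0)^4\le\beta^3a2^{-I}\le a^{-2}/16.$$

The rest of $g$ lives on $I$ dyadic level sets. By the triangle inequality, one of them, $T=\{z<|g|\le2z\}$, has $\mathcal N(g1_T)\ge a^{-1/2}/(2I)$. With $\tau=\mu(T)$, this implies

$$\frac{16z^4\tau^3}K\ge\frac1{16I^4a^2}.$$

Put $w=z^2\tau$. We have $w\le1$ and $z\tau\le\beta$. Therefore

$$1\le K\le256I^4(a\beta)^2w\le R_1w\le R_1.$$

It follows that $\tau\ge w/a^2\ge1/(R_1\sigma)$. Finally, $\|g\|_B\ge z\,\mu(T\cap B)$ and $w\ge K/R_1$ give (A.2.1). ■

## A.3 Finding a window in an arbitrary group

In this subsection, $A\subseteq G$ is non-empty and $|A+A|\le e^d|A|$ with $d\ge1$. We fix an integer $J\ge1$ and put $N=2^J$.

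Let $X$ be uniform on $A$. By *side information* we mean any finitely valued random variable $Z$ defined jointly with $X$. Take independent copies $(X_i,Z_i)$ of the pair, and write

$$S_l=X_1+\dots+X_l,\qquad h(l)=H(S_l\mid Z_1,\dots,Z_l).$$

The next lemma finds side information under which the entropy of the sums grows only logarithmically, up to length $N$.

***Lemma A.3.1*** *There is side information for which*

$$\ln|A|-h(1)\le Jd,\qquad h(N)-h(N-1)\le\frac{9d}N,\qquad h(N)-h(1)\le9Jd.\tag{A.3.1}$$

Proof: Write $\mathbf Z$ for all the $Z_i$ involved, and put $\Delta_l=h(l)-h(l-1)$, with $h(0)=0$. Given $\mathbf Z$, the $X_i$ are independent, so

$$\Delta_l=I(X_1;S_l\mid\mathbf Z).$$

Thus $\Delta_l\ge0$. By the data processing inequality, $\Delta_l$ is non-increasing in $l$.

Consider the functional

$$\Phi(Z)=h(2)-h(1)+\frac1J\big(\ln|A|-h(1)\big).$$

Both $h(2)-h(1)$ and $\ln|A|-h(1)$ are non-negative, and a constant $Z$ has $\Phi\le d$. Choose $Z$ with

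$$\Phi(Z)\le\min\{d,\ \inf\Phi+d/N\}.$$

Then $\Delta_2\le d$, and the first inequality in (A.3.1) holds.

For $l\ge2$, compare $Z$ with the side information $Z'=(Z_1,\dots,Z_l,S_l)$ about $X_1$. Denote its entropies by $h'$. First,

$$h'(1)=H(X_1\mid S_l,\mathbf Z)=h(1)-\Delta_l.$$

Two independent copies of $(X_1,Z')$ can be built from $2l$ copies of $(X,Z)$. Conditioning on less does not decrease entropy, so

$$\begin{aligned}h'(2)&=H(X_1+X_{l+1}\mid S_l,\ S_{2l}-S_l,\ \mathbf Z)\\&\le H(X_1+X_{l+1}\mid S_{2l},\mathbf Z)\\&=h(2)+h(2l-2)-h(2l)\ \le\ h(2)-2\Delta_{2l}.\end{aligned}$$

Since $\Phi(Z')\ge\Phi(Z)-d/N$, we conclude that

$$2\Delta_{2l}\le\Big(1+\frac1J\Big)\Delta_l+\frac dN\qquad\text{for all }l\ge2.$$

Put $a_j=2^j\Delta_{2^j}$. Then $a_1\le2d$ and $a_{j+1}\le(1+1/J)a_j+2^jd/N$. Hence $a_j\le e(2d+d)\le9d$ for $1\le j\le J$. The case $j=J$ is the second inequality in (A.3.1). By monotonicity of $\Delta_l$,

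$$h(N)-h(1)\le\Delta_2+\sum_{j=1}^{J-1}a_j\le9Jd.\qquad■$$

***Lemma A.3.2*** *Let $\alpha=\frac18\exp(-8-72d/N)$, and let $r\ge8\alpha^{-2}\ln(8n/|A|)$ be an integer. Then some $B\in\mathcal B(r,\alpha)$ satisfies*

$$|A\cap B|^2\ge e^{-CJd}\,|A||B|.$$

Proof: Take the side information from lemma A.3.1, and put $W=X_2+\dots+X_N$. Let $p$ and $q$ be the probability mass functions of $X_1$ and $W$ given $\mathbf Z=(Z_1,\dots,Z_N)$. Convolutions below use counting measure.

*Step 1: typical values.* Define

$$Y_1=\ln\big(|A|\,p(X_1)\big),\qquad Y_2=\ln\frac{q(W)}{(p*q)(X_1+W)},\qquad Y_3=\ln\frac{p(X_1)}{(p*q)(X_1+W)}.$$

Their expectations are the three left-hand sides in (A.3.1), in order. Summing over the supports of $p$ and $q$ shows that $\mathbb Ee^{-Y_i}\le1$ for each $i$. Consequently

$$\Pr(Y_i<-3)\le e^{-3},\qquad\mathbb E\max(Y_i,0)\le\mathbb EY_i+1.$$

By Markov's inequality, the event

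$$-3\le Y_1\le16Jd,\qquad-3\le Y_2\le8+72d/N,\qquad Y_3\le80Jd$$

has probability at least $1-\frac38-2e^{-3}>\frac12$. Fix a value of $\mathbf Z$ for which its conditional probability is at least $\frac12$.

Put $M=e^{86Jd}$. Since $|A|\,q(W)=e^{Y_1+Y_2-Y_3}$, on this event we have

$$p(X_1)\le\frac M{|A|},\qquad q(W)\ge\frac1{M|A|},\qquad(p*q)(X_1+W)\ge8\alpha\,q(W).\tag{A.3.2}$$

*Step 2: a positive definite function.* Let $p'$ be the restriction of $p$ to $\{p\le M/|A|\}$. Let $\varphi$ be the restriction of $\sqrt q$ to $\{q\ge1/(M|A|)\}$, scaled up so that $\|\varphi\|_2=1$. The support of $\varphi$ has at most $M|A|$ points. By Cauchy–Schwarz and (A.3.2),

$$\|p'*\varphi\|_2\ge\sum_{x,w}p'(x)\varphi(w)\sqrt{(p*q)(x+w)}\ge\tfrac12\sqrt{8\alpha}.$$

Define $\psi(t)=\sum_y\varphi(y)\varphi(y+t)$. Then

$$0\le\psi\le1,\qquad\sum_t\psi(t)=\|\varphi\|_1^2\le M|A|,\qquad\sum_{x,x'}p'(x)p'(x')\psi(x-x')\ge2\alpha.$$

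Since $p'$ has total mass at most $1$, some $t_0$ satisfies $\sum_xp'(x)\psi(x-t_0)\ge2\alpha$. Put

$$A'=\{x\in A:\ \psi(x-t_0)\ge3\alpha/2\},\qquad A''=\{t\in G:\ \psi(t-t_0)\ge\alpha/2\}.$$

Then $p'(A')\ge\alpha/2$, and therefore

$$|A'|\ge\frac{\alpha|A|}{2M},\qquad|A''|\le\frac{2M|A|}\alpha.$$

*Step 3: sampling characters.* We have $\psi=\sum_\xi\nu(\xi)\operatorname{Re}\xi$, where

$$\nu(\xi)=\frac1n\Big|\sum_y\varphi(y)\overline{\xi(y)}\Big|^2$$

is a probability distribution on $\hat G$. Draw $\xi_1,\dots,\xi_r$ independently from $\nu$. Let $B$ be the window defined by these characters, $t_0$ and $\alpha$.

By Hoeffding's inequality, each point of $A'$ is missed by $B$ with probability at most $e^{-r\alpha^2/8}\le|A|/(8n)$. Each point outside $A''$ belongs to $B$ with at most the same probability.

By Markov's inequality, with probability at least $1-\frac14-\frac18$ the window contains at least half of $A'$ and at most $|A|$ points outside $A''$. For such a window,

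$$|A\cap B|\ge\frac{\alpha|A|}{4M},\qquad|B|\le\frac{3M|A|}\alpha.$$

Hence $|A\cap B|^2/(|A||B|)\ge\alpha^3/(48M^3)\ge e^{-CJd}$. ■

## A.4 Finding a coset in $\mathbb Z_2^D$

For random variables in $\mathbb Z_2^D$, the entropic Ruzsa distance is

$$\mathrm d[X;Y]=H(X'+Y')-\tfrac12H(X)-\tfrac12H(Y),$$

where $X'$ and $Y'$ are independent and have the laws of $X$ and $Y$. We use two results from [14].

- *Entropic polynomial Freiman–Ruzsa theorem* [14, theorem 1.8]. For any $X,Y$ there is a subspace $V$ with $\mathrm d[X;U_V]+\mathrm d[Y;U_V]\le11\,\mathrm d[X;Y]$. Here $U_V$ is uniform on $V$.
- *Entropic Balog–Szemerédi–Gowers lemma* [14, lemma A.2]. If $X,Y$ are jointly distributed and $S=X+Y$, then

$$\sum_s\Pr(S=s)\,\mathrm d[(X|S=s);(Y|S=s)]\le3I(X;Y)+2H(S)-H(X)-H(Y).$$

***Lemma A.4.1*** *If $T\subseteq\mathbb Z_2^D$ is non-empty and $E(T)=|T|^3/K$, then some coset $B$ satisfies $|T\cap B|^2\ge K^{-23}|T||B|$.*

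Proof: Let $Q$ be the maximum of $|T\cap B|^2/|B|$ over all cosets $B$.

Let $X$ be any $T$-valued random variable. Let $V$ be a subspace, and put $M_V=\max_t|T\cap(V+t)|$. Then

$$H(X+U_V)=H(X\bmod V)+\ln|V|\ge H(X)-\ln M_V+\ln|V|.$$

Hence $2\,\mathrm d[X;U_V]\ge H(X)-\ln Q$ for every $V$. The first cited result, with $Y=X$, gives

$$\ln Q\ge H(X)-11\,\mathrm d[X;X].\tag{A.4.1}$$

Now let $(X,Y,X',Y')$ be uniform among the quadruples in $T^4$ with $X+Y=X'+Y'$, and let $S=X+Y$. By symmetry, $X$ and $Y$ have the same law, also conditionally on $S$. Put

$$i=I(X;Y)\ge0,\qquad w=\ln|T|-H(X)\ge0,\qquad y=H(S)-H(X).$$

Given $S$, the two pairs are independent and identically distributed. So $\ln E(T)=2H(X,Y)-H(S)$, which means

$$\ln K=3w+2i+y.$$

Also $H(X\mid S)=\ln|T|-w-i-y$.

Apply (A.4.1) to each $(X|S=s)$ and average over $s$. The second cited result gives

$$\ln\frac Q{|T|}\ge-(w+i+y)-11(3i+2y)=-(w+34i+23y)\ge-23\ln K.\qquad■$$

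## A.5 Proofs of theorems 2.2 and 2.1

We use the Balog–Szemerédi–Gowers theorem [22, section 2.5]. It states that if $K\ge2$ and $E(T)\ge|T|^3/K$, then some $A\subseteq T$ has $|A|\ge K^{-C}|T|$ and $|A+A|\le K^C|A|$.

**Proof of theorem 2.2.** Normalize $\|u\|_2=1$, and take $T$, $K$ and $R_1$ from lemma A.2.1. Since $R\ge2$, we have $R_1\le CR\ln^4R\le R^{C}$.

For (b), lemma A.4.1 and (A.2.1) give a coset $B$ with

$$\|Fu\|_B^2/\mu(B)\ge K^{-22}/R_1\ge R_1^{-23}.$$

For (a), apply the Balog–Szemerédi–Gowers theorem with parameter $R_1$. It gives $A\subseteq T$ with $|A|\ge e^{-d}|T|$ and $|A+A|\le e^d|A|$, where $d=C\ln R\ge1$.

Take $\alpha$ from lemma A.3.2. It depends only on $R$ and $J$. Moreover,

$$\alpha^{-2}\le CR^{C2^{-J}},\qquad8n/|A|\le8e^dR_1\sigma\le\sigma^C.$$

So the stated $r$ is admissible in lemma A.3.2 when $C_1$ is large. That lemma and (A.2.1) give a window $B$ with

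$$\frac{\|Fu\|_B^2}{\mu(B)}\ge\frac1{R_1}\cdot\frac{|A|}{|T|}\cdot e^{-CJd}\ge R^{-C_1J}.\qquad■$$

**Proof of theorem 2.1.** Put $\sigma=128k$. By lemmas 3.1 and 3.2, it suffices to find a $(\sigma,R)$-detecting family $\mathcal B(r,\alpha)$ for which (2.2.1) implies (3.4). Recall that $L\le(r+2)\ln n$.

Let $u\neq0$ satisfy $\|u\|_1^2\le\sigma\|u\|_2^2$. If the second inequality in (2.2.4) fails, then $B=G$ satisfies (3.1). So only the vectors covered by theorem 2.2 need to be detected.

*Case (a).* Suppose first that $k^{2\varepsilon}<2$. Then $\mathcal B(1,1)$ is $(\sigma,1)$-detecting, and (2.2.1) implies (3.4) with $R=1$.

Otherwise take

$$R=k^{2\varepsilon},\qquad J=\Big\lfloor\frac1{4C_1\varepsilon}\Big\rfloor.$$

Choose $c$ so small that every $\varepsilon\le c$ satisfies $\varepsilon\le1/(8C_1)$, $J\ge c/\varepsilon$ and $2^J\ge2C_1$. Then

$$R^{-C_1J}\ge k^{-1/2}\ge R/\sigma.$$

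By theorem 2.2(a), the family $\mathcal B(r,\alpha)$ given there is $(\sigma,R)$-detecting. Its rank satisfies

$$r\le Ck^{2C_1\varepsilon2^{-J}}\ln k,\qquad2C_1\varepsilon2^{-J}\le\min\{\varepsilon,\ 2^{-c/\varepsilon}\}.$$

This proves the bound on $r$. It also gives $k^2L/R\le Ck^{2-\varepsilon}\ln k\ln n$, so (2.2.1) implies (3.4).

*Case (b).* Take $R=k^{1/25}$, $\alpha=1$ and $r=\lceil2\log_2\sigma\rceil$. If $k$ exceeds an absolute constant, then $R\ge2$ and

$$(C_1R\ln^4R)^{-23}\ge R/\sigma.$$

The coset from theorem 2.2(b) then satisfies (3.1). By (3.2), its codimension is at most $r$. So $\mathcal B(r,1)$ is $(\sigma,R)$-detecting, and (2.2.1) implies (3.4). For the remaining bounded values of $k$, use $R=1$ and enlarge $C$. ■
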